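\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\mSearch}{\textsc{search}}
\newcommand{\mTry}{\textsc{try}}
\newcommand{\mClaim}{\textsc{claim}}
\newcommand{\mCheck}{\textsc{check}}
\newcommand{\mHold}{\textsc{hold}}
\newcommand{\mYield}{\textsc{yield}}

\begin{document}
\title{Near-Optimal Channel Allocation in Near-Linear Time from Payoffs Alone: A Self-Stabilizing Rule for Multi-player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ links that share $L\ge M$ slotted collision channels. Mean rewards are unknown and link-dependent, and rewards are independent across slots. Trial-and-error learning addresses this problem with one time-invariant automaton per link, but its guarantee gives no useful bound on the convergence time. We give an automaton whose convergence time, at any fixed accuracy, is nearly linear in $L$. A link either transmits on one channel or stays silent, observes only its own noisy reward, and stores $O(\log(L/\epsilon))$ bits. It has no identity, common clock or collision flag. From every initial state, after $O(L\epsilon^{-4}\log^4(L/\epsilon))$ slots, the expected sum reward averaged over any window of that length is within $\epsilon M$ of the optimum. Linear dependence on $L$ is necessary even for a centralized learner. Recovery from changes is local: an abrupt change of one channel or one link adds regret of the order of the convergence time, with no factor $M$. The links can therefore track the context-aware optimum without observing the context, provided that it changes slowly enough. In contrast, we exhibit a game without conflicts, with zero payoff on all unsuitable channels, on which trial-and-error learning earns $O(1)$ per slot out of a possible $M$ for exponentially many slots.
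\end{abstract}

\section{Introduction}
Internet-of-Things (IoT) devices on shared spectrum must divide the channels among themselves with little memory and no coordinator. They are switched on at different times, and each sees different channel qualities. These qualities also depend on primary transmissions that the devices may be unable to sense. An allocation rule for such a network should recover from any state, and should do so quickly when the network is large.

Wang, Leshem, Niyato and Han~\cite{wang} model this problem as a contextual Multi-Player Multi-Armed Bandit (MP-MAB). Their links coordinate through the trial-and-error rule of Pradelski and Young~\cite{py}, in which every player runs the same small automaton and reacts only to its own payoff. Their regret bound, however, contains the mixing time of a Markov chain on the joint states of all links, and this time is not bounded. The method also uses a shared epoch schedule and a table of estimates. When the context is hidden, it competes only with a single fixed allocation. This leaves open whether a rule of this kind can scale.

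We show that it can, if a link is allowed to stay silent. Our rule is the same for all links, does not depend on the slot number, and has no separate exploration phase. From any initial state, it brings the time-averaged expected loss per link below $\epsilon$ within $\tilde O(L/\epsilon^4)$ slots. Here $\tilde O$ hides logarithmic factors.

Each link keeps an \emph{aspiration}, and its bid for a channel is the estimated reward minus this aspiration. A channel passes to a higher bidder, as in an ascending auction. An ordinary auction cannot recover from prices that are too high, and lowering a price normally invalidates the decisions of every link that rejected it. We let all aspirations rise at one common rate. Prices then fall at that rate, so the rise never decreases the sum of an aspiration and a price. Thus obsolete prices disappear while valid decisions remain valid. Each trial of a channel lowers the aspiration by a fixed amount, which limits the time lost to searching.

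Section~\ref{sec_related} reviews earlier work, and Section~\ref{sec_model} sets up the model. The rule is given in Section~\ref{sec_alg} and analyzed in Section~\ref{sec_analysis}. Section~\ref{sec_context} treats hidden and observed contexts, Section~\ref{sec_lower} proves the lower bounds, and Section~\ref{sec_conclusion} lists what remains open.

\section{Related Work}\label{sec_related}
\subsection{Payoff-Based Learning of Efficient Allocations}
Young~\cite{young} introduced trial-and-error learning with moods. Pradelski and Young~\cite{py} and Marden, Young and Pao~\cite{myp} developed it into rules that select efficient outcomes in interdependent games. Their theorems describe the stationary distribution as a perturbation parameter tends to zero. The Game of Thrones algorithm~\cite{got} brought this method to MP-MAB, and it is also used in~\cite{wang,magesh}. The need to reach stationarity is a recognized weakness of the approach~\cite{survey}.

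Nax and Pradelski~\cite{nax} study aspiration dynamics in assignment markets. Polynomial convergence for related market dynamics is proved in~\cite{assadi,leshno}. In those models both sides of the market are agents that make or compare offers. Our channels are passive and cannot store a price.

\subsection{Auctions and Signaling in MP-MAB}
Ascending auctions for the assignment problem, and their analysis by duality, are due to Bertsekas~\cite{bertsekas} and to Demange, Gale and Sotomayor~\cite{dgs}. Naparstek and Leshem~\cite{naparstek} express bids as back-off times using carrier sensing, and Zafaruddin et al.~\cite{zafar} combine that auction with learning.

Other algorithms use forced collisions as bits~\cite{sic}. They attain logarithmic regret with polynomial constants for link-dependent rewards~\cite{metc,beacon}. These algorithms start together, assign ranks, and pass estimates for the $ML$ link--channel pairs to a leader. In a stationary network with a common start, their dependence on the accuracy is better than ours. Without a collision flag, a long run of zero rewards can serve as evidence of a collision~\cite{lugosi,sic}. Gan~\cite{gan} recently obtained square-root regret without collision information for labeled players facing common adversarial rewards.

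We take the moods, the aspirations, the auction, the use of back-off times and the test by runs of zeros from these works. The new ingredient is the common rise of the aspirations, together with its analysis. It makes the auction self-stabilizing in the sense of Dijkstra~\cite{dijkstra}, meaning that it recovers from every state, and it needs no network-wide reset.

\subsection{Contribution}
The positive results below assume that $M\le L$, that silence is allowed, and that rewards are independent across slots.
\begin{itemize}
\item We give an anonymous, time-invariant, payoff-based rule with logarithmic memory and convergence time $\tilde O(L/\epsilon^4)$ (Theorem~\ref{thm_main}). To our knowledge, no rule of this class was known to converge in time polynomial in $L$ and $1/\epsilon$. The dependence on $L$ is optimal up to logarithms (Proposition~\ref{prop_linear}).
\item An abrupt change of one channel or one link adds $\tilde O(L/\epsilon^4)$ to the regret of the whole network. This gives a guarantee against the context-aware optimum when the contexts are hidden and persistent (Corollary~\ref{cor_hidden}).
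\item Trial-and-error learning and the Game of Thrones dynamics, started with all links discontent, need exponential time on a game in which each link has its own single useful channel (Theorem~\ref{thm_slow}).
\end{itemize}

\section{Problem Formulation}\label{sec_model}
\subsection{Network Model}
There are $M$ links and $L\ge M$ channels. Slot boundaries are aligned, but the links do not know the slot number. In slot $t$, link $m$ chooses $a_m^t\in\{0,1,\ldots,L\}$, where $0$ denotes silence. If it is the only link on channel $l\ge1$, it receives $v_m^t=r_{m,l}^t\in[0,1]$. Otherwise it receives $v_m^t=0$. It observes $v_m^t$ and nothing else, so it cannot tell a collision from a zero reward.

The matrices $(r_{m,l}^t)_{m,l}$ are independent across slots and independent of the links' coins. Entries in the same slot may be correlated. The means $\mu_{m,l}^t$ are unknown and are fixed before play begins.

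Silence is not an action in~\cite{wang}. If it is unavailable, $M<L$, and the links agree on one channel, they can use that channel in place of silence. Removing this channel lowers the optimum by at most $1$ per slot.

\subsection{Channel Allocation as an MP-MAB with Changing Means}
A change of primary activity on a channel alters a column of the mean matrix. Relocating a device alters a row. We allow both, together with a slow drift.

\begin{Definition}[Drift and Jumps]
The means have drift $\rho$ and $S$ jumps if the following holds. For each pair of consecutive slots, one can mark some rows and columns so that every entry outside them changes by at most $\rho$, and the total number of marks is $S$. Each mark is called a jump.
\end{Definition}

\begin{Definition}[Regret]
Let $W^t(\mathbf a)$ be the sum of $\mu_{m,a_m}^t$ over the links that transmit alone under the joint action $\mathbf a$. Let $V^t=\max_{\mathbf a}W^t(\mathbf a)$. The regret on an interval $I$ is
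\[
\Reg(I)=E\sum_{t\in I}\bigl(V^t-W^t(\mathbf a^t)\bigr).
\]
\end{Definition}
Each summand lies in $[0,M]$. The benchmark $V^t$ is the value of the best assignment for slot $t$ itself.

\begin{Definition}[Payoff-Based Rule]
An anonymous, time-invariant, payoff-based rule is a randomized finite automaton whose only input is the link's own reward. All links run the same automaton, with independent coins and arbitrary initial states.
\end{Definition}

\section{Aspiration-Based Policy Learning Algorithm}\label{sec_alg}
Fix an integer $N\ge20$, and let $\epsilon=1/N$ and $\Lambda=\lceil20\ln(NL)\rceil$. Set
\begin{equation}\label{eq_param}
\begin{gathered}
\kappa=N\Lambda,\qquad B=N\kappa,\qquad K=5B\Lambda,\qquad P=20NK\Lambda,\qquad J=2L\Lambda,\\
H=NJP=200LN^4\Lambda^4,\qquad q=\frac1{20K},\qquad \beta=\frac PH=\frac{\epsilon}{J}.
\end{gathered}
\end{equation}
We use the relations $\kappa=\epsilon B$, $5B\le K$, $20K\le\epsilon P$ and $20P\le H$ without comment.

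The state of a link consists of a mood, a channel $l$, a timer $c\in\{0,\ldots,2K\}$, an estimate $\hat\mu\in\{0,1/B,\ldots,1\}$ and an aspiration $\alpha\in\{0,1/H,\ldots,1\}$. Its \emph{bid} is always $b=\hat\mu-\alpha$. There are six moods:
\begin{itemize}
\item In \mSearch{} the link is silent and waits for its next trial.
\item In \mTry{} it transmits on a random channel and estimates the reward. It acquires the channel if it still succeeds late in the trial. A higher bid needs a shorter trial.
\item In \mClaim{} it transmits for long enough to drive out the previous owner.
\item In \mCheck{} it tests whether the channel is still available.
\item In \mHold{} it uses the channel until it sees $\kappa$ consecutive failures.
\item In \mYield{} it backs off so that another link can try the channel. A higher bid gives a shorter back-off.
\end{itemize}
A link in one of the last four moods \emph{owns} its channel. Algorithm~\ref{alg} gives the transitions.

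\begin{algorithm}[!t]
\small
\caption{One slot at one link. Entering a mood sets $c\leftarrow0$.}\label{alg}
\begin{algorithmic}[1]
\STATE If the mood is \mSearch{} and $\alpha\ge\beta$, then with probability $q$: draw $l$ uniformly, set $\alpha\leftarrow\alpha-\beta$ and $\hat\mu\leftarrow0$, and enter \mTry.\label{line_start}
\STATE Unless the mood is \mSearch, set $c\leftarrow c+1$.
\STATE Stay silent in \mSearch{} and \mYield. Otherwise transmit on $l$.
\STATE Observe the reward $v$. Draw $y\in\{0,1\}$ with $\Pr(y=1)=v$.
\STATE Execute only the one of Lines~\ref{line_try}--\ref{line_yield} that matches the current mood.
\STATE \quad\mTry: if $\kappa<c\le\kappa+B$, set $\hat\mu\leftarrow\min\{1,\hat\mu+y/B\}$. If $y=1$, $b\ge3\epsilon$ and $c\ge B(3-b)+2\kappa$, enter \mClaim. Otherwise, if $c\ge4B$, enter \mSearch.\label{line_try}
\STATE \quad\mClaim: if $c\ge2K$, enter \mCheck.
\STATE \quad\mCheck: if $y=1$, enter \mHold. Otherwise, if $c\ge K$, enter \mSearch{} (\emph{eviction}).
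\STATE \quad\mHold: if $y=1$, set $c\leftarrow0$. Otherwise, if $c\ge\kappa$, enter \mYield.
\STATE \quad\mYield: if $c\ge B(3-b)$, enter \mCheck.\label{line_yield}
\STATE Set $\alpha\leftarrow\min\{1,\alpha+1/H\}$. If the link now owns a channel and $b\le0$, enter \mSearch{} (\emph{release}).\label{line_rise}
\end{algorithmic}
\end{algorithm}

We call $y=1$ a \emph{success}. A success implies that the link was alone on its channel. A link \emph{acquires} its channel when it passes from \mTry{} to \mClaim, and the period of ownership that follows is its \emph{tenure}.

\section{Analysis of the Regret for Algorithm~\ref{alg}}\label{sec_analysis}
We state the main bound first and then develop its proof.

\begin{Theorem}[Main Theorem]\label{thm_main}
Let $M\le L$, let the parameters be as in (\ref{eq_param}), and let the means have drift at most $\epsilon/(5H)$. Suppose that all links run Algorithm~\ref{alg} from arbitrary states.
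\begin{itemize}
\item[(i)] Let $I$ be an interval of $H$ slots that begins after slot $4H$. Let $S_I$ count the jumps within the interval formed by $I$ and the preceding $4H$ slots. Then
\[
\Reg(I)\le(20\epsilon M+3S_I)H.
\]
\item[(ii)] If there are $S$ jumps in the first $T$ slots, then
\[
\Reg([1,T])\le20\epsilon MT+5HM+15HS.
\]
\end{itemize}
Here $H=O(L\epsilon^{-4}\log^4(L/\epsilon))$.
\end{Theorem}
\begin{proof}[Proof Sketch]
Define the price of a channel as the highest bid of its owners. Outside a rare event, prices on channels unaffected by jumps fall no faster than aspirations rise. Every link also tries every channel regularly. It follows that aspirations and prices form an almost feasible solution to the dual of the assignment problem. Because trials are limited by their cost, the value of this solution is close to the reward collected. Sections~\ref{sub_prob}--\ref{sub_regret} give the complete proof.
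\end{proof}

To prove (i), call $I$ together with the preceding $4H$ slots the \emph{frame}. Renumber its slots as $1,\ldots,5H$, and condition on the states at its beginning. The mood and the aspiration $\alpha_m^t$ in slot $t$ are those after Line~\ref{line_start}, and $b_m^t$ is the corresponding bid. Thus
\begin{equation}\label{eq_alpha}
\alpha_m^{t+1}=\min\{1,\alpha_m^t+1/H\}-\beta\,\mathbf 1\{m\text{ starts a trial in slot }t+1\}.
\end{equation}
From slot $2$ on, an owner has a positive bid, so its aspiration is below $1$. Its bid therefore falls by exactly $1/H$ per slot, and a tenure lasts at most $H$ slots. A trial lasts at most $4B$ slots. Hence, after slot $H+4B$, every owner has acquired its channel through a trial that started inside the frame.

The \emph{price} $p_l^t$ is the largest bid among the owners of $l$ in slot $t$, or $0$ if there is no owner.

A column jump in the frame \emph{spoils} that channel. A row jump between slots $t$ and $t+1$ spoils that link and the channel recorded in its state in slot $t$. Links and channels that are never spoiled in the frame are \emph{sound}. At most $S_I$ links and at most $S_I$ channels are spoiled.

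\subsection{Error Probability in One Frame}\label{sub_prob}
\begin{Fact}[Hoeffding--Azuma Inequality~\cite{hoeffding}]\label{fact}
Let $Y_1,\ldots,Y_n\in[0,1]$ be adapted to a filtration, and let $\nu_i$ be the conditional mean of $Y_i$ given the past. For $z>0$, each of the events $\sum_i(Y_i-\nu_i)\ge nz$ and $\sum_i(Y_i-\nu_i)\le-nz$ has probability at most $e^{-2nz^2}$.
\end{Fact}

We draw the randomness in advance. Let $\xi_{m,l}^t$ be the bit that link $m$ would obtain if it were alone on $l$ in slot $t$. It has mean $\mu_{m,l}^t$. Independently, every link makes a \emph{proposal} in every slot with probability $q$, for a uniformly random channel. The proposal starts a trial if the link is \emph{eligible}, that is, in \mSearch{} with $\alpha\ge\beta$.

A channel is \emph{quiet} at $t$ if no trial on it starts in slots $t-4K,\ldots,t-1$. A trial on $l$ that starts at $t_0$ is \emph{undisturbed} if $l$ is quiet at $t_0$ and no other link starts a trial on $l$ in slots $t_0,\ldots,t_0+4B-1$.

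\begin{Lemma}\label{lem_event}
With probability at least $1-\epsilon$, the following hold for all $m$ and $l$, and for all intervals inside the frame.
\begin{itemize}
\item[(E1)] Over any $B$ consecutive slots, the averages of $\xi_{m,l}^t$ and $\mu_{m,l}^t$ differ by at most $\epsilon$.
\item[(E2)] Any $\kappa$ consecutive slots in which $\mu_{m,l}^t\ge\epsilon$ include one with $\xi_{m,l}^t=1$.
\item[(E3)] Any $K$ consecutive slots include $5B$ consecutive slots with no proposal for $l$.
\item[(E4)] Any $\epsilon P$ consecutive slots include a proposal by $m$.
\item[(E5)] Any $J$ consecutive trials of $m$ that start in the frame include an undisturbed trial on $l$.
\end{itemize}
\end{Lemma}
\begin{proof}
One instance of (E1) fails with probability at most $2e^{-2B\epsilon^2}=2e^{-2\Lambda}$, by Fact~\ref{fact}. For (E2) the bound is $(1-\epsilon)^\kappa\le e^{-\Lambda}$, and for (E4) it is $(1-q)^{\epsilon P}\le e^{-\Lambda}$. For (E3), divide the interval into $\Lambda$ blocks of $5B$ slots. Each block independently contains a proposal for $l$ with probability at most $5BqM/L\le1/20$. The failure probability is again at most $e^{-\Lambda}$.

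For (E5), continue the process beyond the frame. Let $\sigma_i$ be the first slot, from the beginning of the frame on, at which $m$ is eligible for its $i$-th trial. Whether $\sigma_i=t$ is determined before slot $t$. The link remains eligible until its first proposal at a slot $t_0\ge\sigma_i$, and the trial starts there. Let $G_i$ be the event that $t_0\ge\sigma_i+4K$, that this proposal is for $l$, and that no other link proposes $l$ in slots $t_0-4K,\ldots,t_0+4B-1$. On $G_i$ the trial is an undisturbed trial on $l$.

The event $G_i$ involves only proposals from slot $\sigma_i$ on. Given the earlier history, its probability is at least
\[
(1-4Kq)\cdot\frac1L\cdot\Bigl(1-(4K+4B)\frac{qM}{L}\Bigr)\ge\frac1{2L}.
\]
Moreover, $G_i$ is determined before slot $\sigma_{i+1}$. Indeed, a failed trial lasts $4B$ slots. An acquisition is followed by $2K$ slots of \mClaim, because the bid is at least $3\epsilon>2K/H$. So $J$ consecutive events $G_i$ all fail with probability at most $(1-1/(2L))^J\le e^{-\Lambda}$.

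Each of (E1)--(E5) has at most $5HL^2$ instances. Since $\Lambda\ge60$, we have $\Lambda^4\le e^{\Lambda/2}$. The total failure probability is at most
\[
30HL^2e^{-\Lambda}=6000L^3N^4\Lambda^4e^{-\Lambda}\le6000L^3N^4(NL)^{-10}\le1/N.\qedhere
\]
\end{proof}

Lemmas~\ref{lem_order}--\ref{lem_loss} are deterministic statements on the event of Lemma~\ref{lem_event}.

\subsection{Evolution of the Prices}\label{sub_price}
We first show that the timers compare bids correctly, even when trials overlap.

\begin{Lemma}\label{lem_order}
Suppose that $m$ acquires $l$ in slot $t$ through a trial that started in the frame, and that $j\ne m$ owns $l$ in slot $t$. Then $b_m^t>b_j^t$, and the tenure of $j$ lasts at most $2K$ further slots. In all these further slots, $m$ is in \mClaim{} and has the higher bid.
\end{Lemma}
\begin{proof}
Let the trial start at $t_0$, and let $s=t-t_0+1$ be the timer of $m$ in slot $t$. By Line~\ref{line_try},
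\begin{equation}\label{eq_accept}
s\ge B(3-b_m^t)+2\kappa\ge2B.
\end{equation}
Since $m$ transmits on $l$ in slots $t_0,\ldots,t$, no other link succeeds on $l$ in these slots. In particular, $j$ owns $l$ in all of them.

The mood \mHold{} is entered, and its timer is reset, only after a success. So $j$ is not in \mHold{} in slots $t_0+\kappa,\ldots,t$. In slot $t$ it is in \mYield, because $m$ succeeds. As \mYield{} is entered only from \mHold, link $j$ is in \mYield{} throughout slots $t_0+\kappa,\ldots,t$. Its timer in slot $t-1$ was at least $s-\kappa-1$, and it did not leave \mYield{} then. Therefore
\[
s-\kappa-1<B(3-b_j^{t-1})<B(3-b_j^t).
\]
Together with (\ref{eq_accept}), this gives $b_m^t>b_j^t$.

The two bids then fall at the same rate, so $m$ is not released while $j$ owns $l$. Link $j$ leaves \mYield{} within $3B$ slots. Unless it is released first, it then spends $K$ slots in \mCheck. Because $3B+K\le2K$, link $m$ is in \mClaim{} during all of them. Hence $j$ has no success and is evicted.
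\end{proof}

Two links cannot acquire the same channel in the same slot. After slot $H+4B$, Lemma~\ref{lem_order} therefore applies to any two simultaneous owners of a channel. The later one is in \mClaim{} and has the higher bid. We call the unique highest bidder the \emph{top owner}.

\begin{Lemma}\label{lem_price}
Let $l$ be a sound channel.
\begin{itemize}
\item[(a)] If $m$ owns $l$ in a slot $t>H+4B$, then $\mu_{m,l}^t\ge\hat\mu_m-2\epsilon\ge\epsilon$.
\item[(b)] If $2H\le t<5H$, then $p_l^{t+1}\ge p_l^t-1/H$.
\item[(c)] If $t\ge2H$ and $l$ is quiet at $t$, then $l$ has at most one owner in slot $t$, and that owner is in \mHold.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Collisions can only lower the estimate. So $\hat\mu_m$ is at most the average of $\xi_{m,l}$ over the $B$ sampling slots of the trial. Since $l$ is sound, neither column $l$ nor row $m$ has jumped since this trial began. The drift over the frame is at most $\epsilon$, and (E1) gives $\hat\mu_m\le\mu_{m,l}^t+2\epsilon$. The acquisition required $\hat\mu_m\ge b\ge3\epsilon$.

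By (a) and (E2), an owner that transmits alone on $l$ for $\kappa$ consecutive slots has a success. We use this in both remaining parts.

(b) The claim is trivial if $l$ has no owner. Otherwise the bid of the top owner $j$ falls by $1/H$, and a release occurs only if the new bid is nonpositive. It remains to exclude an eviction of $j$ in slot $t$.

Suppose that $j$ is in \mCheck{} without success in slots $t-K+1,\ldots,t$. Any other owner in one of these slots would be the later of the two, because $j$ is not in \mClaim. By Lemma~\ref{lem_order} it would still have a higher bid in slot $t$, which is impossible. So only trials can collide with $j$. By (E3), these $K$ slots include a block of $5B$ slots in which no trial on $l$ starts. No trial on $l$ is in progress in the last $B$ slots of this block. Then $j$ has a success, a contradiction.

(c) Let $t_1=t-2K+4B$. All trials on $l$ that started before $t-4K$, and all resulting \mClaim{} periods, end before $t_1$. By Lemma~\ref{lem_order}, there is at most one owner in slots $t_1,\ldots,t$. An owner in slot $t$ has owned $l$ since $t_1$, and no other link transmits on $l$ in slots $t_1,\ldots,t-1$.

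Up to its first success, this owner spends at most $\kappa$ slots in \mHold, $3B$ slots in \mYield{} and $\kappa$ slots in \mCheck. Since $3B+2\kappa\le t-t_1$, it succeeds before slot $t$. It is then in \mHold{} with timer zero, and it does not see $\kappa$ consecutive failures before slot $t$.
\end{proof}

\subsection{Approximate Dual Feasibility}\label{sub_dual}
The aspiration bounds the number of trials from both sides.

\begin{Lemma}\label{lem_count}
A link starts at most $(H+D)/P$ trials in any $D$ consecutive slots. It starts at least $J+1$ trials in any $2H$ consecutive slots among $2,\ldots,5H$.
\end{Lemma}
\begin{proof}
The aspiration lies in $[0,1]$, gains at most $D/H$ in $D$ slots, and loses $P/H$ per trial. This proves the first claim.

For the second, let $n$ trials start in the interval. Call a slot \emph{saturated} if $\alpha^t=1$. In such a slot the link owns no channel and cannot acquire one. It reaches \mSearch{} within $4B$ slots, and by (E4) it cannot then wait $\epsilon P$ slots without starting a trial. A run of saturated slots thus has length at most $4B+\epsilon P\le P$. It ends only when a trial starts, so at most $(n+1)P$ slots of the interval are saturated.

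In every other slot, Line~\ref{line_rise} adds exactly $1/H$. The net increase of the aspiration is at most $1$, so
\[
2H-(n+1)P-nP\le H.
\]
Hence $2n+1\ge H/P=NJ$, which gives $n\ge J+1$.
\end{proof}

The next lemma is the central step. No link remembers a channel that it rejected, yet all the dual constraints hold approximately at the same time.

\begin{Lemma}\label{lem_dual}
For every sound link $m$, sound channel $l$ and slot $t\in I$,
\[
\mu_{m,l}^t\le\alpha_m^t+p_l^t+8\epsilon.
\]
\end{Lemma}
\begin{proof}
Let $\bar\mu$ be the largest value of $\mu_{m,l}^u$ in the frame. All its values in the frame are at least $\bar\mu-\epsilon$. Define
\[
g^u=\max\{0,\bar\mu-\alpha_m^u-p_l^u\}.
\]
For $2H\le u<5H$ we have
\begin{equation}\label{eq_gap}
g^{u+1}\le g^u+\beta\,\mathbf 1\{m\text{ starts a trial in slot }u+1\}.
\end{equation}
If $\alpha_m^u<1$, this follows from (\ref{eq_alpha}) and Lemma~\ref{lem_price}(b), since the rise of the aspiration offsets the fall of the price. If $\alpha_m^u=1$, it follows from (\ref{eq_alpha}) and $\bar\mu\le1$.

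By Lemma~\ref{lem_count}, the last $J+1$ trials that $m$ starts by slot $t$ all start after slot $2H$. By (E5), one of the first $J$ of them is an undisturbed trial on $l$. Let it start at $t_0$. It ends before slot $t$. We claim that $g^u\le7\epsilon$ for some $u\in[t_0,t]$. At most $J$ trials start in $(u,t]$, so (\ref{eq_gap}) then gives $g^t\le7\epsilon+J\beta=8\epsilon$, as required.

To prove the claim, assume that $g^{t_0}>7\epsilon$, and write $p=p_l^{t_0}$. Number the slots of the trial by $s=1,2,\ldots$. By Lemma~\ref{lem_price}(c), there is at most one owner at $t_0$, and it is in \mHold. It transmits for at most $\kappa$ slots before it yields or is released. Its bid is at most $p$, so a back-off lasts at least $B(3-p)$ slots unless a release ends it. No other trial interferes. Thus, as long as the trial continues, $m$ is alone on $l$ whenever
\begin{equation}\label{eq_alone}
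\kappa<s\le B(3-p).
\end{equation}

The trial cannot end before $s=2B$, and the range (\ref{eq_alone}) includes all sampling slots. By (E1), $\hat\mu_m\ge\bar\mu-2\epsilon$ once sampling is complete. The aspiration rises by at most $4B/H\le\epsilon$ during the trial. After sampling, therefore,
\[
b_m\ge\bar\mu-\alpha_m^{t_0}-3\epsilon\ge p+4\epsilon,
\qquad
B(3-b_m)+2\kappa\le B(3-p)-2\kappa.
\]
So the conditions on $b$ and $c$ in Line~\ref{line_try} hold in the last $\kappa$ slots of (\ref{eq_alone}). The mean there is at least $\bar\mu-\epsilon\ge\epsilon$, and (E2) gives a success. Hence $m$ acquires $l$ in this trial. In the following slot $u\le t$ we have $p_l^u\ge\hat\mu_m-\alpha_m^u$, and so $g^u\le2\epsilon$.
\end{proof}

\subsection{Regret Bound of Algorithm~\ref{alg}}\label{sub_regret}
Call a link \emph{waiting} if it is not the top owner of a channel. Call a channel \emph{busy} in slot $t$ if a trial on it starts in slots $t-4K,\ldots,t$. Let $A^t$ be the sum of the aspirations of the waiting links, and let $Q^t$ be the number of busy channels.

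\begin{Lemma}\label{lem_loss}
We have $\sum_{t\in I}A^t\le7\epsilon MH$ and $\sum_{t\in I}Q^t\le\epsilon MH$.
\end{Lemma}
\begin{proof}
Fix a link. Its slots in \mSearch{} with $\alpha<\beta$ contribute at most $\beta H\le\epsilon H$ to the first sum. By Lemma~\ref{lem_count}, the starts of its trials divide $I$ into at most $2H/P+1\le3H/P$ stretches. Each stretch contains at most $4B$ slots in \mTry. It contains at most $2K$ slots as an owner that is not the top owner, by Lemma~\ref{lem_order}. It contains at most $\epsilon P$ slots in \mSearch{} with $\alpha\ge\beta$, by (E4). These add up to at most $2\epsilon P$ slots per stretch, and contribute at most $6\epsilon H$ in all. Summing over the links proves the first bound.

The trials that make a channel busy during $I$ start in an interval of $H+4K\le2H$ slots. There are at most $3MH/P$ of them. Each makes one channel busy for $4K+1\le\epsilon P/4$ slots, which proves the second bound.
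\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Assume the event of Lemma~\ref{lem_event}, and fix $t\in I$. At most $2S_I$ pairs of an optimal assignment contain a spoiled link or channel, and each is worth at most $1$. Apply Lemma~\ref{lem_dual} to the other pairs. Since aspirations and prices are nonnegative,
\begin{equation}\label{eq_weak}
V^t\le\sum_m\alpha_m^t+\sum_lp_l^t+8\epsilon M+2S_I.
\end{equation}

The top owner $m$ of a channel $l$ satisfies $\alpha_m^t+p_l^t=\hat\mu_m$. If $l$ is sound and not busy, then $m$ transmits alone and $\hat\mu_m\le\mu_{m,l}^t+2\epsilon$, by Lemma~\ref{lem_price}(a) and (c). There are at most $Q^t+S_I$ other top owners, each with $\hat\mu_m\le1$. Hence
\begin{equation}\label{eq_primal}
\sum_m\alpha_m^t+\sum_lp_l^t\le W^t(\mathbf a^t)+2\epsilon M+Q^t+S_I+A^t.
\end{equation}

Combine (\ref{eq_weak}) and (\ref{eq_primal}), sum over $I$, and use Lemma~\ref{lem_loss}. The total loss on $I$ is at most $(18\epsilon M+3S_I)H$. The complementary event has probability at most $\epsilon$, and the loss on it is at most $MH$. This proves (i).

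For (ii), the first $4H$ slots cost at most $4HM$. Divide the remaining slots into intervals of length $H$ and one incomplete interval, which costs at most $HM$. Apply (i) to the complete intervals. Each jump belongs to at most five of their frames.
\end{proof}

Trial-and-error learning aims to play an exactly optimal allocation most of the time. Theorem~\ref{thm_main} gives this guarantee in polynomial time, and it allows ties between optimal allocations.

\begin{Corollary}\label{cor_exact}
Let the means be constant, and suppose that every suboptimal joint action loses at least $\Delta\in(0,M]$. For $\theta\in(0,1)$, take $N=\lceil20M/(\theta\Delta)\rceil$, so that $H=\tilde O\bigl(L(M/(\theta\Delta))^4\bigr)$. From any initial state, in every interval of $H$ slots after slot $4H$, the expected fraction of slots with an optimal joint action is at least $1-\theta$.
\end{Corollary}
\begin{proof}
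The expected number of other slots is at most $\Reg(I)/\Delta\le20\epsilon MH/\Delta\le\theta H$.
\end{proof}

\begin{Remark}[Complexity of Algorithm~\ref{alg}]
A link stores $O(\log(L/\epsilon))$ bits and performs a constant number of arithmetic operations and random draws per slot. It needs to know only $L$ and $\epsilon$. The links need not number the channels in the same way. Since the initial state is arbitrary, the theorem applies afresh after links join, leave or have their memory corrupted.
\end{Remark}

\section{Adaptation to Unobservable and Observable Contexts}\label{sec_context}
Let the context sequence be generated independently of the links' behavior. Given this sequence, let the rewards be independent across slots, with means determined by the current context. We condition on the sequence when defining $V^t$. The benchmark is then the allocation that is optimal for the current context.

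\begin{Corollary}[Unobservable Contexts]\label{cor_hidden}
Let channel $l$ have a hidden context $x_l^t$, and let $\mu_{m,l}^t=\mu_{m,l}(x_l^t)$. Let $S$ count the pairs $(t,l)$ with $t<T$ and $x_l^{t+1}\ne x_l^t$. Then the expected regret of Algorithm~\ref{alg} against the context-aware optimum is at most
\[
20\epsilon MT+5HM+15H\,E[S].
\]
For a single context common to all channels, the same bound holds with $S$ equal to $M$ times the number of context changes.
\end{Corollary}
\begin{proof}
Condition on the contexts and apply Theorem~\ref{thm_main}(ii). Mark one column for each change of a channel context, or all $M$ rows for each change of a common context.
\end{proof}

The bound does not depend on the number of possible contexts. For example, let $L=M$, and let each channel change its context with probability at most $\epsilon/H$ per slot. Then the long-run loss is at most $35\epsilon$ per link and slot. The network as a whole may see about $\epsilon M$ changes in every $H$ slots, so it need never be stationary for a full convergence time. If instead the hidden contexts are i.i.d., we can absorb them into the reward noise. Theorem~\ref{thm_main} then applies with $S=0$ to the fixed-allocation benchmark of~\cite{wang}.

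\begin{Corollary}[Observable Contexts]\label{cor_observed}
Suppose that all links observe the context, which takes $X$ values. Let each link keep one copy of Algorithm~\ref{alg} per context and run only the copy for the current context.
\begin{itemize}
\item[(a)] The regret is at most $20\epsilon MT+5XHM$.
\item[(b)] Suppose further that each context has a unique optimal joint action, and that every other joint action loses at least $\Delta\in(0,M]$. If the links start together and know $\Delta$ and $T\ge2$, then stopping each copy after a fixed number of its slots gives regret at most $40XHM\lceil6\ln T\rceil+M$, with $H=\tilde O(L(M/\Delta)^4)$.
\end{itemize}
\end{Corollary}
\begin{proof}
The slots of one context form a problem with constant means. Summing Theorem~\ref{thm_main}(ii) over the contexts gives (a).

For (b), take $\theta=1/10$ in Corollary~\ref{cor_exact}. Run each copy for $n=\lceil6\ln T\rceil$ blocks of $40H$ slots. Afterwards each link plays its most frequent action for that context. From any state, the expected fraction of suboptimal slots in a block is at most $4/40+1/10=1/5$. By Fact~\ref{fact}, the overall fraction reaches $1/2$ with probability at most $e^{-0.18n}\le1/T$. Otherwise every link selects its part of the optimal joint action. Learning costs at most $40XHMn$, and wrong selections cost at most $M$ in expectation.
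\end{proof}

Part (b) gives logarithmic regret with polynomial constants and no collision flag. The bound of~\cite{wang}, whose parameters also depend on the gap, has order $\log^{1+\delta}T$ and a constant that depends on the mixing time.

\section{Lower Bounds on the Convergence Time}\label{sec_lower}
\subsection{Linear Time Is Necessary}
\begin{Proposition}\label{prop_linear}
Let $L\ge2M$, and let $I$ be an interval that ends by slot $L/4$. For every algorithm that does not know the means, including a centralized one, there are constant means with $\Reg(I)\ge M|I|/2$.
\end{Proposition}
\begin{proof}
Choose a uniformly random injection $\phi$ from links to channels. Link $m$ has reward $1$ on $\phi(m)$ and $0$ elsewhere, so $V^t=M$. Fix $m$, the coins of the algorithm, and $\phi(j)$ for all $j\ne m$. Consider the run in which row $m$ is replaced by zeros. In its first $t$ slots, link $m$ visits at most $t$ channels. The true run agrees with it until $m$ first visits $\phi(m)$, which is uniform on $L-M+1$ channels. The expected reward of $m$ in a slot $t\le L/4$ is therefore at most $t/(L-M+1)\le1/2$. Sum over $m$ and $t\in I$, and take the worst $\phi$.
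\end{proof}

\subsection{Trial-and-Error Learning Can Need Exponential Time}
Let $L=M$ and $0\le\eta\le1/M$. Without a collision, link $m$ receives exactly $1$ on channel $m$ and exactly $\eta$ on every other channel. The optimum is $M$, and no two links prefer the same channel.

Consider trial-and-error learning as specified in~\cite[Algorithm~2]{wang}, started with all links discontent. Let $\zeta$ be its experimentation probability and $F>0$ its acceptance function. We need only the following features. A discontent link chooses a channel uniformly. It stays discontent after payoff $0$, and it becomes content with probability $\zeta^{F(u)}$ after payoff $u>0$. A content link plays its benchmark channel with probability $1-\zeta$, and a collision there makes it watchful. A watchful link plays its benchmark channel, and another collision makes it discontent. The hopeful mood never occurs here, because a benchmark payoff always equals the value of the benchmark channel.

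\begin{Theorem}\label{thm_slow}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $M$. Let $\zeta\le1/2$, and suppose that $\eta=0$ or $\zeta^{F(\eta)}\le1/M$. Then, in each of the first $e^{c_0M}$ slots, the expected sum reward of trial-and-error learning is at most $75$. The same holds for the Game of Thrones dynamics~\cite{got}, started with all links discontent, for every $\eta\le1/M$ and all values of its parameters.
\end{Theorem}
\begin{proof}
Call a maximal period in which a link is not discontent a \emph{spell}. A discontent link begins a spell only if it chooses its preferred channel or its coin accepts the payoff $\eta$. Given the past, the number of spells begun in one slot is therefore stochastically dominated by $\mathrm{Bin}(M,2/M)$.

Let $\tau$ be the first slot at whose beginning more than $M/2$ spells are in progress. In a slot before $\tau$, any given channel is chosen by a discontent link with probability at least $1-(1-1/M)^{M/2}\ge1/3$. Two such slots end a given spell with probability at least $\frac12\cdot\frac13\cdot\frac13=\frac1{18}$. So a spell survives $2k$ further slots, all before $\tau$, with probability at most $(17/18)^k$.

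Take $k=\lfloor M/50\rfloor$. If $\tau=t$, then either some spell has survived the preceding $2k$ slots, or more than $M/2$ spells began in those slots. The latter count is dominated by a binomial variable with mean $4k\le M/12$. By the Chernoff bound, it exceeds $M/2$ with probability at most $(e/6)^{M/2}\le2^{-M/2}$. Hence
\[
\Pr(\tau\le t)\le t\bigl(M(17/18)^k+2^{-M/2}\bigr).
\]
This is at most $1/M$ for $t\le e^{c_0M}$, if $c_0$ is small enough and $M$ is large.

In expectation, at most two spells begin per slot. The expected number of spells in progress at $t$, counted on the event $\tau>t$, is thus at most
\[
\sum_{d\ge0}2(17/18)^{\lfloor d/2\rfloor}=72.
\]
Discontent links that choose their preferred channel add at most $1$ in expectation. All payoffs $\eta$ together add at most $1$, and so does the event $\tau\le t$. The total is at most $75$.

In the Game of Thrones dynamics, a discontent link also chooses uniformly and accepts the payoff $\eta$ with probability at most $\eta$. A single collision makes a link discontent. Both estimates on spells therefore hold, and the same proof applies.
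\end{proof}

For $\eta>0$, the condition on $\zeta$ holds for all sufficiently small $\zeta$, which is the regime of the guarantees in~\cite{py,wang}. The theorem makes no claim about trial-and-error learning when $\eta>0$ and $\zeta$ is larger.

\section{Conclusion}\label{sec_conclusion}
Links that may stay silent can reach a near-optimal time-averaged sum reward, from any state, in time nearly linear in the number of channels. They need only their own rewards and logarithmic memory. The same rule repairs the allocation locally after a change, and so it follows hidden contexts that vary slowly. Two questions remain. We have not shown that the factor $\epsilon^{-4}$ is necessary. Also, the constants in (\ref{eq_param}) were chosen to keep the proof short and are far too large for deployment, and we have not tested smaller ones experimentally.

\end{document}
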